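# Split Federated Learning in the Neural Tangent Regime: Polylogarithmic Aggregation and a Cut-Layer Threshold for Span Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Split federated learning (SFL) often outperforms federated learning (FL) on heterogeneous data, and its performance depends on where the network is cut. We study both effects for fully connected, convolutional and residual networks in the neural tangent (linearized) regime, with normalized inputs, smooth convex losses and a ridge penalty. Let $\chi$ be the ratio of the loss smoothness to the ridge parameter.

For smooth activations such as GELU or tanh, and for every cut, we give an SFL algorithm that reaches relative error $\varepsilon$ with $\mathrm{polylog}(\chi/\varepsilon)$ client-side aggregations. The bound holds for every data set and every division of it among clients. On the same networks, every FL or split learning (SL) algorithm in the linear-span class needs $\Omega(\chi^{1/4})$ aggregations on some high-dimensional data set.

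For ReLU, the cut determines whether this advantage exists. In a fully connected network, one server-side hidden layer gives $O(\log(\chi/\varepsilon))$ aggregations. With only the linear head on the server, span algorithms need $\Omega(\chi^{1/9})$ in the worst case. We give corresponding conditions for convolutional networks in terms of receptive fields. Constants depend on the architecture.

## 1 Introduction

### 1.1 Motivation

In SFL [2], clients hold the first layers of a network and a main server holds the remaining ones. A fed server periodically aggregates the client-side weights. Han et al. [1] analyzed the convergence of this scheme and obtained bounds of the same order as those for FL. In their experiments, however, the variant SFL-V2 outperformed FL and SL on highly heterogeneous data with many clients. They left two questions open, and Dachille et al. [3] raised both again:

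1. Is SFL provably better than FL on heterogeneous data?
2. How does the answer depend on the cut layer?

A bound for an arbitrary function of two blocks of variables reflects the cut only through constants that must be assumed. We instead derive the effect of the cut from the architecture, in the neural tangent kernel (NTK) regime.

The main observation is that the server-side layers can often imitate every first-order change of the client-side layers, at a small cost in norm. The main server sees all clients' activations, so it can anticipate the effect of the next aggregation. This leaves very little work for the fed server.

### 1.2 Related Work

**Theories of SFL.** Cut-dependent convergence bounds under assumptions on the gradients appear in [4, 5], and generalization is studied in [6]. Training a server on cached activations is an established technique [20].

**Round complexity of FL.** Arjevani and Shamir [7] proved lower bounds for span algorithms by dividing a chain of quadratics between two machines. Matching upper bounds grow as the square root of the Hessian dissimilarity divided by the strong convexity [8]. The NTK analysis of FL in [9] gives round bounds that depend on the smallest kernel eigenvalue. Our lower bounds use the chain idea of [7].

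**Tangent kernels.** Deep and shallow ReLU tangent kernels define the same function space [13, 14]. Our ReLU upper bound is close to these results and uses a coefficient estimate from [14]. Power series of network kernels are developed in [15, 16], and their reading as probability generating functions appears in [21]. The last-layer kernel is studied as a surrogate for the NTK in [17].

**Dual methods.** Our inner iteration is dual-free stochastic dual coordinate ascent [18]. Enlarging a local model to account for updates made elsewhere is the idea behind CoCoA+ [19]. We apply it across layers.

### 1.3 Challenges and Contributions

**Challenges.** An upper bound for all data cannot rely on similarity between clients or on a smallest eigenvalue. A lower bound must realize a hard problem with actual inputs to a given network. For SFL, it must also withstand unlimited communication through the shared server-side model.

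**Contributions.** In the NTK model of Sec. 2, we prove the following worst-case numbers of aggregations for a small constant relative error. Lower bounds apply to span algorithms, with the input dimension allowed to grow. The upper bounds are attained in the same class.

| Method | Activation | Cut | Aggregations |
|---|---|---|---|
| FL, SL | smooth or ReLU | any | $\Omega(\chi^{1/4})$ |
| SFL | GELU, erf | any | $O(\log^2\chi)$ |
| SFL | tanh, SiLU, softplus | any | $O(\log^3\chi)$ |
| SFL | ReLU, fully connected | server holds a hidden layer | $O(\log\chi)$ |
| SFL | ReLU, fully connected | server holds only the head | $\Omega(\chi^{1/9})$ |

We also obtain three further results.

- The last two rows extend to convolutional networks under conditions on receptive fields.
- For smooth activations and realizable least squares, SFL-V2 with $N$ independently drawn clients per round has loss $\tilde O(1/(NT))$ after $T$ rounds. FedAvg can have loss $\Omega(1/T)$ when $N\ge2T$.
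- The polylogarithmic upper bounds carry over to nonlinear networks that are inverse-polynomially close to the kernel model.

Sec. 2 gives the model and the algorithm, Sec. 3 states the results, and Sec. 4 concludes. Proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Model

An input $\xi$ is a tuple of patches $\xi_a$, each a unit vector. A fully connected network has a single patch.

The network has $L$ hidden layers with activation $\sigma$. Layer 1 applies a linear map to each patch. Each later hidden layer applies a convolution or dense map to the preceding activations. It may add skip connections from earlier pre-activations and apply average pooling. Layer $L+1$ is a scalar linear head, which receives no skip connection.

At infinite width, the pre-activations have covariance kernels $\Sigma_l$, indexed by pairs (input, position). They are given by the following recursion with all $\rho_l=1$:

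$$
\Sigma_1=\rho_1\langle\xi_a,\xi'_{a'}\rangle,\qquad
\Sigma_{l+1}=\rho_{l+1}\,\mathcal A_l\big(\Phi_l(\Sigma_l)\big)+\sum_{j\le l}\mathcal S_{l,j}(\Sigma_j). \tag{1}
$$

The map $\Phi_l$ acts entrywise by $c\mapsto\mathbb E[\sigma(g)\sigma(g')]$. Here $g,g'$ are centered Gaussians with covariance $c$, and their variances are those of the two units when all $\rho_l=1$.

Each $\mathcal A_l$, and each nonzero skip map $\mathcal S_{l,j}$, acts on positions as $X\mapsto\sum_rQ_rXQ_r^\top$. Each matrix $Q_r$ is entrywise nonnegative and has equal, positive row sums. This covers dense layers, average pooling, and strided convolutions with circular or no padding.

The tangent kernel of layer $l$ is

$$
K_l=\frac{\partial\Sigma_{L+1}}{\partial\rho_l}\Big|_{\rho_1=\dots=\rho_{L+1}=1}.
$$

Since $\Phi_l'(c)=\mathbb E[\sigma'(g)\sigma'(g')]$, this is the usual NTK recursion [10, 11, 12]. For a cut after layer $L_c\in\{1,\dots,L\}$, put

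$$
K_c=\sum_{l\le L_c}K_l,\qquad K_s=\sum_{l>L_c}K_l,\qquad \Theta=K_c+K_s .
$$

The same symbols denote the Gram matrices on the data. The linearized network is $h(\xi;w)=\langle\phi(\xi),w\rangle$, where $w=(w_c,w_s)$ is the displacement from initialization. The features $\phi=(\phi_c,\phi_s)$ have kernels $K_c$ and $K_s$.

There are $D$ samples, divided arbitrarily among $N$ clients. The objective is

$$
f(w)=\frac1D\sum_{i=1}^D\ell_i\big(h(\xi_i;w)\big)+\frac\mu2\|w\|^2 . \tag{2}
$$

Client $n$'s objective $F_n$ is the same expression with the average taken over its own samples. Other client weights can be absorbed into the losses $\ell_i$. We write $w^*$ for the minimizer and $f^*=f(w^*)$.

### 2.2 Algorithm Description

**Look-ahead SFL** has an amplification factor $\gamma$, a learning rate $\eta$, and $\tau$ server steps per round. The main server keeps one scalar $\alpha_i$ per sample. Initially $w^0=0$ and $\alpha=0$. Round $t$ has three steps.

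*Step 1: client forward propagation.* Each client uploads its cut activations at $w_c^t$. The main server caches them.

*Step 2: main server training.* Starting from $w_s=w_s^t$, the server repeats the following $\tau$ times. It forms the look-ahead point

$$
\hat w=\big(w_c^t,\ w_s^t+\gamma(w_s-w_s^t)\big),
$$

draws a batch $\mathcal B$, and computes $r_i=\ell_i'(h(\xi_i;\hat w))+\mu D\alpha_i$ for $i\in\mathcal B$. It then updates

$$
\alpha_i\leftarrow\alpha_i-\frac{\eta r_i}{|\mathcal B|}\quad(i\in\mathcal B),\qquad
w_s\leftarrow w_s-\frac{\eta}{|\mathcal B|}\sum_{i\in\mathcal B}r_i\nabla_{w_s}h(\xi_i;\hat w).
$$

It also adds $\eta r_i/|\mathcal B|$ times the gradient of $h$ at the cut to a buffer for sample $i$. The final $w_s$ is $w_s^{t+1}$.

*Step 3: backward propagation and aggregation.* Each client backpropagates its buffers, which are then cleared. The fed server subtracts the sum of the results from $w_c^t$ to obtain $w_c^{t+1}$.

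Batches are independent and satisfy $\mathbb E[\mathbf 1_{i\in\mathcal B}/|\mathcal B|]=1/D$. A batch can be one uniform sample or the whole data set. It can also be the data of one client, chosen in proportion to its size.

Each client makes one forward pass and one backward pass over its data per round. Our bounds on rounds therefore also bound client computation and traffic across the cut.

### 2.3 Span Algorithms

We adapt the class of [7]. Client $n$ has a linear space $X_n$ of client-side vectors and a linear space $Y_n$ of server-side vectors, both initially zero. At no cost, and as often as it likes, it may choose $w\in X_n\times Y_n$ and add the two components of $\nabla F_n(w)$ to these spaces.

An *aggregation* replaces every $X_n$ by $\sum_nX_n$ and every $Y_n$ by $\sum_nY_n$. The output lies in $\sum_nX_n\times\sum_nY_n$.

- In an **FL/SL span algorithm**, aggregation is the only communication. A model handoff in SL counts as one aggregation.
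- In an **SFL span algorithm**, the spaces $Y_n$ are also shared at all times, at no cost.

These classes permit momentum, control variates, separate learning rates for the two sides, and exact local solves. Look-ahead SFL with whole-client batches is an SFL span algorithm.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1 (Losses).** Each $\ell_i$ is nonnegative and convex, and $\ell_i'$ is $S$-Lipschitz. Also $\mu>0$ and $\chi:=S/\mu\ge2$.

**Assumption 3.2 (Smooth activation).** The activation is nonconstant. For some $C$ and $\beta\ge1$, it satisfies $\|\sigma^{(j)}\|_\infty\le C^j(j!)^{\beta/2}$ for all $j\ge1$.

GELU and erf satisfy Assumption 3.2 with $\beta=1$, by Fourier inversion. Tanh, SiLU and softplus satisfy it with $\beta=2$, because $\sigma'$ is bounded and analytic on a strip. By ReLU we mean $\sigma(g)=\sqrt2\max\{g,0\}$.

We make no assumption on heterogeneity. Unspecified constants depend only on the architecture and activation, and not on the patch dimension. One such constant is a bound $\Lambda$ on $\Theta(\xi,\xi)$ over all inputs. Throughout, $0<\varepsilon\le1$.

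### 3.2 The Cut Inequality

All our polylogarithmic bounds follow from one matrix inequality.

**Proposition 3.3 (Convergence from the cut inequality).** Let Assumption 3.1 hold, and suppose that for some $\gamma\ge2$,

$$
\Theta\preceq\gamma K_s+\frac{D}{2\chi}I. \tag{3}
$$

Set $\eta=1/(\gamma S\Lambda+\mu D)$ and $\tau=\lceil2(D+\gamma\Lambda\chi)\ln(4\gamma)\rceil$. Then look-ahead SFL satisfies

$$
\frac\mu2\,\mathbb E\|w^T-w^*\|^2\le\gamma e^{-T/\gamma}f^*,\qquad
\mathbb Ef(w^T)-f^*\le(1+\Lambda\chi)\,\gamma e^{-T/\gamma}f^*.
$$

The proof is in Appendix A. The limit is the exact centralized solution, on both sides of the cut.

### 3.3 Results for Smooth Activations

**Theorem 3.4 (SFL: every cut).** Let Assumption 3.2 hold. For every cut, every data set and every $0<\delta\le1/2$,

$$
\Theta\preceq C\log^\beta(1/\delta)\,K_s+\delta DI. \tag{4}
$$

Consequently, under Assumption 3.1, look-ahead SFL achieves $\mathbb Ef(w^T)\le(1+\varepsilon)f^*$ with

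$$
T=O\big(\log^\beta\chi\cdot\log(\chi/\varepsilon)\big).
$$

**Theorem 3.5 (FL and SL).** Let the activation be ReLU or satisfy Assumption 3.2. For every $T\ge1$ there is a two-client least-squares problem, in sufficiently high dimension, with $D=O(T^4)$ and $\chi=O(T^4)$, on which every FL/SL span algorithm with $T$ aggregations has

$$
f(w)\ge(1+2^{-18})f^*. \tag{5}
$$

The proofs are in Appendices B and D.

**Comparison with FL and SL.** The two theorems separate SFL from FL and SL exponentially, for the same network and objective. The SFL bound is independent of the number of clients, the sample size and the heterogeneity. It holds even when the server has only the linear head.

**Stochastic gradients.** Suppose a method uses fresh unbiased mini-batches and combines gradients linearly, with coefficients that do not depend on the batches. On least squares, its expected iterates follow the full-gradient method. By Jensen's inequality, our lower bounds then hold for $\mathbb Ef(w)$. This covers the usual SGD versions of FedAvg, SL and SFL.

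### 3.4 Results for ReLU

Layer 1 is *patchwise*, and so is a layer $l\ge2$ for which $\mathcal A_{l-1}$ is the identity, that is, a $1\times1$ convolution. A unit *depends on* a patch if a path with positive coefficients in (1) joins them.

**Theorem 3.6 (SFL: cut-layer threshold).** Let the activation be ReLU.

**(a)** Suppose that $L_c<L$, that layers $1,\dots,L_c+1$ are patchwise, and that no skip connection starts at any of them. Then $\Theta\preceq CK_s$ for every data set. Under Assumption 3.1, look-ahead SFL achieves $\mathbb Ef(w^T)\le(1+\varepsilon)f^*$ with $T=O(\log(\chi/\varepsilon))$.

**(b)** Suppose that every server-side hidden unit depends on at least two patches. This includes the case $L_c=L$. For every $T\ge1$ there is a two-client least-squares problem, in sufficiently high dimension, with $D=O(T^9)$ and $\chi=O(T^9)$, on which every SFL span algorithm with $T$ aggregations satisfies (5).

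The proofs are in Appendices C and D.

**Impact of the cut layer.** Consider a ReLU network without skip connections. Suppose its first $L^*$ hidden layers are patchwise and all later hidden units depend on at least two patches. The worst-case number of aggregations is then at most logarithmic in $\chi$ for $L_c<L^*$, and at least polynomial for $L_c\ge L^*$. A fully connected network has $L^*=L$, so moving one layer across the cut changes the complexity exponentially.

**Impact of the activation.** If every layer after the first mixes patches, part (b) applies to every cut. Replacing ReLU by GELU makes every cut polylogarithmic.

### 3.5 Results for SFL-V2 and Nonlinear Networks

Inequality (4) also applies without look-ahead. Consider SFL-V2 in the client-by-client order of [1, Algorithm 2], with full local gradients and independent client sampling. Each round has $N$ slots. In each slot, a uniformly drawn client starts from $w_c^t$ and the current shared $w_s$, and takes $\tau$ gradient steps on both. The $N$ client-side results are then averaged.

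**Theorem 3.7 (SFL-V2 and FedAvg).** Let Assumption 3.2 hold. Take $\mu=0$, equal client sizes, and losses $\ell_i(p)=\frac12(p-y_i)^2$ with $y_i=h(\xi_i;w^\star)$ for some $w^\star$.

**(a)** Run SFL-V2 with $\eta=1/(2\Lambda)$ and any cut. The model $w$ at the start of a uniformly chosen slot satisfies

$$
\mathbb Ef(w)\le\frac{C\|w^\star\|^2\log^\beta(2NT\tau)}{NT}.
$$

**(b)** If $N\ge2T$, there is such a problem with $\|w^\star\|=O(1)$ on which full-participation FedAvg has $f(w^t)\ge1/(32T)$ for all $t\le T$, all $\tau$ and all $0<\eta\le1/\Lambda$.

The gain is nearly linear in $N$, which agrees with the trend observed in [1].

Finally, let $h$ be a nonlinear network with its initial output subtracted. Let $g_i(w)$ be its backpropagated gradient on sample $i$, and let $f_{\rm net}$ be the resulting objective (2). Call the network *$Z$-linear* if:

- the Gram matrices of the two components of $g_i(0)$ are entrywise within $1/Z$ of $K_c$ and $K_s$;
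- for all $i$ and $\|w\|\le Z$, both $\|g_i(w)-g_i(0)\|$ and $|h(\xi_i;w)-\langle g_i(0),w\rangle|$ are at most $1/Z$.

These are the standard estimates for wide networks [11, 22]. We do not derive width requirements here.

**Theorem 3.8 (Nonlinear networks).** Assume the hypotheses of Theorem 3.4 or Theorem 3.6(a), with $S=1$ and $f(0)\le1$. There is a constant $C$ such that, if the network is $Z$-linear with $Z\ge(\chi/\varepsilon)^C$, full-batch look-ahead SFL achieves

$$
f_{\rm net}(w^T)\le\inf_w f_{\rm net}(w)+\varepsilon
$$

with the same order of aggregations.

The proofs are in Appendices E and F.

## 4 Conclusion

In the NTK regime, a shared server-side model can reduce the number of aggregations needed by span algorithms from polynomial to polylogarithmic. For smooth activations this happens at every cut. For ReLU it depends on the receptive fields of the server-side layers.

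The results have limitations. The lower-bound exponents are not claimed to be tight, and they do not cover methods that reconstruct inputs from activations or gradients. The cut inequality also says that the server side alone can approximately fit what the whole network fits, at a larger norm. The analysis therefore says nothing about feature learning, and it does not explain why the deepest cut gave the best accuracy in [1]. Whether a cut inequality persists during feature learning is a natural next question.

## Appendix A. Proof of Proposition 3.3

Put

$$
M=\gamma K_s,\qquad \lambda=D/\chi,\qquad \bar M=M+\lambda I,\qquad |z|^2=z^\top\bar Mz .
$$

By induction, $w^t=\sum_i\alpha_i^t\phi(\xi_i)$. During round $t$, the predictions at the look-ahead point are

$$
\hat p(\alpha)=\Theta\alpha^t+M(\alpha-\alpha^t). \tag{6}
$$

Let $p^*$ be the optimal predictions and $\alpha_i^*=-\ell_i'(p_i^*)/(\mu D)$. Optimality gives $w^*=\sum_i\alpha_i^*\phi(\xi_i)$ and $p^*=\Theta\alpha^*$.

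There is also a vector $\alpha^\circ$ with $\alpha_i^\circ=-\ell_i'(p_i^\circ)/(\mu D)$, where $p^\circ=\hat p(\alpha^\circ)$. It is given by the optimality condition of

$$
\min_v\ \frac1D\sum_i\ell_i\Big(\big((\Theta-M)\alpha^t+M^{1/2}v\big)_i\Big)+\frac\mu2\|v\|^2 .
$$

### A.1 One server step

Let $z=\alpha-\alpha^\circ$. Write $r_i=d_i+u_i$, where $d_i=\ell_i'(\hat p_i)-\ell_i'(p_i^\circ)$ and $u_i=\mu Dz_i$. Since $\hat p-p^\circ=Mz$, convexity and smoothness give $d_i(Mz)_i\ge d_i^2/S$. Also $\lambda z_i=u_i/S$. Hence

$$
r_i(\bar Mz)_i\ge u_i(Mz)_i+\frac{d_i^2+d_iu_i+u_i^2}{S}
\ge u_i(Mz)_i+\frac{r_i^2+u_i^2}{2S}.
$$

Because $\eta S\bar M_{ii}\le1$, a step with the single sample $i$ changes $|z|^2$ by

$$
-2\eta r_i(\bar Mz)_i+\eta^2r_i^2\bar M_{ii}\le-2\eta u_i(Mz)_i-\eta u_i^2/S .
$$

The average of the right side over $i$ is

$$
-2\eta\mu\, z^\top Mz-\eta\mu\lambda\|z\|^2\le-\eta\mu|z|^2.
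$$

A batch step is an average of single-sample steps. By convexity of $|\cdot|^2$, every permitted batch rule gives

$$
\mathbb E|z^+|^2\le(1-\eta\mu)|z|^2. \tag{7}
$$

### A.2 One round

Let $e=\alpha^t-\alpha^*$ and $e^\circ=\alpha^\circ-\alpha^*$. Applying convexity and smoothness to $p^\circ$ and $p^*$ gives

$$
\langle e^\circ,p^\circ-p^*\rangle+\lambda\|e^\circ\|^2\le0 .
$$

Since $p^\circ-p^*=Me^\circ-(M-\Theta)e$, this says $|e^\circ|^2\le\langle e^\circ,(M-\Theta)e\rangle$. From (3) and $K_s\preceq\Theta$,

$$
-\tfrac12\bar M\preceq M-\Theta\preceq(1-1/\gamma)\bar M .
$$

As $\gamma\ge2$, we obtain $|e^\circ|\le(1-1/\gamma)|e|$. In particular, $|\alpha^t-\alpha^\circ|\le2|e|$.

Our choice of $\tau$ gives $(1-\eta\mu)^{\tau/2}\le1/(4\gamma)$. By (7) and the triangle inequality, conditionally on the past,

$$
\big(\mathbb E|\alpha^{t+1}-\alpha^*|^2\big)^{1/2}
\le\Big(1-\frac1\gamma+\frac1{2\gamma}\Big)|e| .
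$$

Therefore $\mathbb E|\alpha^T-\alpha^*|^2\le e^{-T/\gamma}|\alpha^*|^2$.

### A.3 Conclusion of the proof

Nonnegative smooth losses satisfy $(\ell_i')^2\le2S\ell_i$. Thus

$$
|\alpha^*|^2\le\gamma\|w^*\|^2+\frac{2}{\mu D}\sum_i\ell_i(p_i^*)\le\frac{2\gamma f^*}{\mu}.
$$

By (3), $\Theta\preceq\bar M$, so $\|w^T-w^*\|\le|\alpha^T-\alpha^*|$. This proves the first bound. The second follows because $f$ is $(\mu+S\Lambda)$-smooth. ∎

## Appendix B. Proof of Theorem 3.4

In (1), set $\rho_l=\rho\in[0,1]$ for $l\le L_c$, and $\rho_l=1$ otherwise.

### B.1 Expansion in $\rho$

We claim that each $\Sigma_l$ is a power series in $\rho$ with positive semidefinite (PSD) coefficients, convergent at $\rho=1$. This is clear for $l=1$.

If it holds for $\Sigma_l$, then $0\preceq\Sigma_l(\rho)\preceq\Sigma_l(1)$, so the entries of $\Sigma_l(\rho)$ are admissible covariances. Mehler's formula gives

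$$
\Phi_l(\Sigma_l)=\sum_{j\ge0}\frac1{j!}\,(m_jm_j^\top)\odot\Sigma_l^{\odot j}.
$$

Here $\odot$ is the entrywise product, and $m_j$ lists the values $\mathbb E\sigma^{(j)}(g)$ over all units and inputs. Entrywise products and the maps $\mathcal A_l,\mathcal S_{l,j}$ preserve positive semidefiniteness. This proves the claim.

Write $\Sigma_{L+1}=\sum_k\rho^kH_k$ with $H_k\succeq0$. The head receives no skip connection, so $K_{L+1}=\Sigma_{L+1}(1)$. Hence

$$
K_s\succeq\sum_kH_k,\qquad K_c=\sum_kkH_k. \tag{8}
$$

### B.2 Derivative bounds

Call a family of functions *regular* if, for one constant $C$, the $p$-th derivative of every member is bounded by $C^{p+1}(p!)^\beta$ for all $p\ge0$.

Price's identity states that $\Phi_l^{(p)}=\mathbb E[\sigma^{(p)}(g)\sigma^{(p)}(g')]$. The variances are uniformly bounded, so the entries of $\Phi_l$ form a regular family by Assumption 3.2.

Regularity is preserved by fixed linear combinations and by multiplication by $\rho$. For composition, Faà di Bruno's formula reads

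$$
\frac{(\Phi\circ v)^{(p)}}{p!}
=\sum_{j=1}^p\frac{\Phi^{(j)}(v)}{j!}
\sum_{\substack{p_1+\dots+p_j=p\\p_i\ge1}}\ \prod_{i=1}^j\frac{v^{(p_i)}}{p_i!}.
$$

There are $2^{p-1}$ terms, and $j!\prod_ip_i!\le p!$ in each. So composition also preserves regularity.

By induction, the entries of $\Sigma_{L+1}$ are regular on $[0,1)$, uniformly over inputs. Letting $\rho\uparrow1$ gives a constant $C_0\ge1$ such that

$$
\sum_kk(k-1)\cdots(k-p+1)\,(H_k)_{ii}\le C_0^{p+1}(p!)^\beta . \tag{9}
$$

### B.3 Truncation

Let $k_0=\lceil4C_0p^\beta\rceil$ and $E=\sum_{k>k_0}kH_k$. For $k>k_0$, each factor $k-1,\dots,k-p+1$ is at least $k_0/2$. Using (9) and $p!\le p^{p-1}$,

$$
E_{ii}\le C_0^2\big(2C_0p^\beta/k_0\big)^{p-1}\le C_0^2\,2^{1-p}.
$$

Choose $p=O(\log(1/\delta))$ so that this is at most $\delta$. Since $E$ is PSD, its trace bound gives $E\preceq\delta DI$. By (8),

$$
\Theta\preceq(1+k_0)K_s+\delta DI,
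$$

which is (4). The round bound follows from Proposition 3.3 with $\delta=1/(2\chi)$. ∎

## Appendix C. Proof of Theorem 3.6(a)

For ReLU and variances $v,v'$, we have $\Phi(c)=\sqrt{vv'}\,\kappa(c/\sqrt{vv'})$, where

$$
\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi},\qquad
\kappa'(t)=\frac12+\frac{\arcsin t}{\pi}.
$$

Both have nonnegative Taylor coefficients, and $\kappa(1)=\kappa'(1)=1$. Let $\kappa_i$ be the $i$-fold iterate, with $\kappa_0(t)=t$.

Put $m=L_c+1\ge2$. For $l\le m$, the derivative of $\Phi_m(\Sigma_m)$ with respect to $\rho_l$ is

$$
k_l(t)=\kappa_{l-1}(t)\prod_{i=l-1}^{m-1}\kappa'(\kappa_i(t)),\qquad t=\langle\xi_a,\xi'_{a'}\rangle .
$$

**Upper bound on coefficients.** Chen and Xu [14, Sec. 3.2] prove that the $n$-th Taylor coefficient of the NTK of a fully connected ReLU network of fixed depth is $O(n^{-3/2})$. With $m$ hidden layers and no biases, that kernel is $\kappa_m+\sum_{l\le m}k_l$. All summands have nonnegative coefficients, so $[t^n]k_l=O(n^{-3/2})$.

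**Lower bound for $k_m$.** The series $\kappa_{m-1}$ is the generating function of a nonnegative integer random variable. This variable has mean one and positive mass at both 0 and 1. Let $S_j$ be a sum of $j$ independent copies.

For odd $j$, we have $[t^j]\kappa'\ge cj^{-3/2}$. Since $k_m=\kappa_{m-1}\cdot(\kappa'\circ\kappa_{m-1})$ and $\kappa_{m-1}(0)>0$,

$$
[t^n]k_m\ge c\sum_{j\text{ odd}}j^{-3/2}\,\mathbb P(S_j=n).
$$

The right side is positive for every $n\ge0$. The discrete renewal theorem, applied to aperiodic increments of mean two, gives $\sum_{j\text{ odd}}\mathbb P(S_j=n)\to1/2$. Terms with $j>2n$ contribute $o(1)$, because $\mathbb P(S_j\le j/2)$ decays exponentially. Hence $[t^n]k_m\ge c(n+1)^{-3/2}$ for all $n$.

It follows that $Ck_m-k_l$ has nonnegative coefficients for some $C$. It is therefore a PSD kernel on patches.

**Passage to the output.** No skip connection starts in the first $m$ layers. By the chain rule, $K_l=\mathcal T(k_l)$ for all $l\le m$, with the same linear map $\mathcal T$. This map is built from $\mathcal A_j$, the skip maps, and entrywise multiplication by the PSD kernels $\Phi_j'(\Sigma_j)$. It therefore preserves the PSD order.

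Thus $K_l\preceq CK_m\preceq CK_s$ for all $l\le L_c$. Summing over $l$ and applying Proposition 3.3 completes the proof. ∎

## Appendix D. Proofs of Theorems 3.5 and 3.6(b)

We construct groups of samples on which $\Theta$ acts as an ill-conditioned chain. For SFL, we also arrange that $K_s$ has exactly zero coupling between groups.

### D.1 Reduction to dot-product kernels

We associate an input with each unit vector $u_i$. Between distinct samples, the kernels will equal $k_c(\langle u_i,u_j\rangle)$ and $k_s(\langle u_i,u_j\rangle)$, for power series with nonnegative coefficients. Their diagonal entries will be constant. Put $k=k_c+k_s$, so that $k(1)\le\Lambda$.

**FL case.** Set every patch of sample $i$ equal to $u_i$. Since the matrices $Q_r$ have equal row sums, all positions have the same covariances and (1) becomes a scalar recursion. Each $\Phi_l$ is then a nonconstant series with nonnegative coefficients. So the required form holds, and $k'(1/2)>0$.

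**SFL case.** Choose a patch $a_0$ joined to the output by a path through all layers. Such a path exists because row sums are positive. Put $u_i$ in that patch. Fill every other patch of every sample with a fresh unit vector, orthogonal to everything else.

For distinct samples, $\Sigma_1$ has the single possibly nonzero entry $t=\langle u_i,u_j\rangle$. For a sample with itself, $\Sigma_1=I$. The formula for $\kappa$ now gives the required form. We claim that

$$
k_s'(0)>0,\qquad k_s'(1)<\infty,\qquad k'(1-\delta^2)\ge c/\delta\quad(0<\delta\le1/2). \tag{10}
$$

The chosen path contributes a positive linear term to the head kernel. It also contributes $ct\kappa'(t)$ to $K_1$. All other contributions have nonnegative coefficients, and $\kappa''(t)=1/(\pi\sqrt{1-t^2})$. This proves the first and third claims.

For the second, let $\Sigma_l^{=}$ be the position covariance matrix of a sample with itself. Let $\Sigma_l^{\ne}$ be that of two distinct samples at $t=1$. Induction on (1) shows that:

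- $\Sigma_l^{\ne}$ is PSD;
- $0\le\Sigma_l^{\ne}\le\Sigma_l^{=}$ entrywise;
- the diagonal inequality is strict at every unit that depends on a patch other than $a_0$.

The last condition holds at every server-side hidden unit. By Cauchy–Schwarz, all correlations at those layers are below one at $t=1$, and hence are bounded away from one on $[0,1]$.

The function $k_s$ is a polynomial in terms of the form $\kappa(\cdot)$ and $\kappa'(\cdot)$, and the latter are evaluated only at these correlations. All correlations are Lipschitz in $t$ because $\kappa$ is Lipschitz. So $k_s$ is Lipschitz on $[0,1]$, which proves (10).

### D.2 The data set

Let $m=T+2$, $d=4m$ and $\varrho=d^{-2}$. Let $\delta=\varrho/H$, where $H$ is a sufficiently large constant. We use the following parameters.

| Case | $t$ | $s$ | $R$ | $B$ |
|---|---|---|---|---|
| FL | $1/2$ | $\delta^{1/2}$ | $\lceil\delta^{-3/2}\rceil$ | $1$ |
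| SFL | $1-\delta^2$ | $\delta^3$ | $\lceil\delta^{-3}\rceil$ | $1+\lceil k_s'(1)/(\varrho k_s'(0))\rceil$ |

Let $A$ be the adjacency matrix of the path on $d$ vertices. For $\theta\in[0,1]$, define the PSD matrices

$$
U=s(2I-A),\qquad V=\varrho s(2I+\theta A),\qquad G=U+V .
$$

For $j\in[d]$, $b\in[B]$ and $r\in[R]$, choose four mutually orthogonal families of vectors:

- orthonormal vectors $e_b$;
- orthonormal vectors $z_{jbr}$;
- vectors $q_{jb}$ with $\langle q_{jb},q_{j'b'}\rangle=U_{jj'}\mathbf 1_{b=b'}$;
- vectors $v_j$ with Gram matrix $V$.

Group $j$ consists of the $2BR$ unit vectors

$$
u_{jbr\omega}=\sqrt t\,e_b+\omega(q_{jb}+v_j)+\sqrt{1-t-G_{jj}}\;z_{jbr},\qquad\omega=\pm1 .
$$

For large $H$, we have $G_{jj}\le(1-t)/2$, so these are well defined.

The label of $u_{jbr\omega}$ is $\omega y_j$, where $y_j=\mathbf 1_{j\le m}$. The loss is half the squared error. Client 1 holds the odd groups and client 2 holds the even groups.

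Define

$$
\psi_j=(\psi_j^c,\psi_j^s)=\frac1{2BR}\sum_{b,r,\omega}\omega\,\phi(u_{jbr\omega}).
$$

Two samples with different $b$ have inner product $\omega\omega'V_{jj'}$. Two samples with the same $b$ and different $(j,r)$ have inner product $t+\omega\omega'G_{jj'}$.

Write $k[t;x]=\frac12(k(t+x)-k(t-x))$. Summing over signs gives $\langle\psi_j,\phi(u_{j'b'r'\omega'})\rangle=\omega'\tilde\Theta_{jj'}$, where

$$
B\tilde\Theta_{jj'}=k[t;G_{jj'}]+(B-1)\,k[0;V_{jj'}]+\mathbf 1_{j=j'}\,O(1/R). \tag{11}
$$

The last term corrects for the pair with the same $(j,b,r)$ and does not depend on $j$. The same formula, with $k_c$ or $k_s$, defines matrices $\tilde K_c$ and $\tilde K_s$ for the two components. All three matrices are tridiagonal with constant diagonals.

### D.3 Cancellation on the server side

In the FL case, take $\theta=0$. In the SFL case, the off-diagonal entry of $B\tilde K_s$ is

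$$
-k_s[t;s(1-\varrho\theta)]+(B-1)\,k_s[0;\varrho s\theta].
$$

It is nonpositive at $\theta=0$. At $\theta=1$, it is at least $-sk_s'(1)+(B-1)\varrho sk_s'(0)\ge0$. By continuity, we can choose $\theta$ so that **$\tilde K_s$ is diagonal**.

The full kernel keeps its chain structure. On the three diagonals,

$$
B\tilde\Theta_{jj'}=k'(t)\big(G_{jj'}+O(s\delta)\big), \tag{12}
$$

with a constant independent of $H$ and $d$. In the FL case, this follows from (11), Taylor's theorem and $s^3+1/R=O(s\delta)$.

In the SFL case, Cauchy's estimate gives $k'''=O(\delta^{-6})$ on $[0,1-\delta^2/2]$. The Taylor error in (11) is thus $O(s^3\delta^{-6})=O(s)$. The other two terms are $O(B\varrho s+1/R)=O(s)$. Dividing by $k'(t)\ge c/\delta$ proves (12).

Write $\tilde\Theta=c_0I-c_1A$. For large $H$, (12) gives $c_1>0$ and

$$
\frac{c_0}{c_1}=\frac{2(1+\varrho)+O(\delta)}{1-\varrho\theta+O(\delta)}\in[2,\,2+5\varrho]. \tag{13}
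$$

Set $\mu=c_1\varrho/d$. We have $c_1=\Omega(d^{-1})$ in the FL case and $c_1=\Omega(d^{-6})$ in the SFL case. Therefore $D=2dBR$ and $\chi=1/\mu$ are both $O(d^4)$ for FL and both $O(d^9)$ for SFL.

### D.4 Progress per aggregation

Suppose that $a$ aggregations have occurred, and put $\nu=m+a$. Call $j$ *available* to a client if $j\le\nu$, or if $j=\nu+1$ and that client owns group $j$. We maintain the following invariant:

- $X_n$ lies in the span of the $\psi_j^c$ available to client $n$.
- In the FL case, $Y_n$ lies in the span of the available $\psi_j^s$.
- In the SFL case, the shared space lies in the span of $\psi_1^s,\dots,\psi_{\nu+1}^s$.

At any permitted point, the predictions on group $j$ have the form $\omega p_j$. The client's data gradient is a combination of the vectors $(p_j-y_j)\psi_j$ over its own groups.

For an owned group $j>\nu+1$, we have $y_j=0$ and $p_j=0$. Indeed, by tridiagonality, only a component of $\psi_{\nu+1}$ could contribute, and only to group $\nu+2$. The owner of that group does not own group $\nu+1$. In the SFL case it can use $\psi_{\nu+1}^s$, but this contributes zero because $\tilde K_s$ is diagonal.

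So free operations preserve the invariant, and an aggregation increases $\nu$ by one. After $T$ aggregations, the output satisfies

$$
p_j=0\qquad\text{for all }j>m+T+2=2m. \tag{14}
$$

### D.5 The remaining error

The minimizer is $w^*=\sum_j\alpha_j\psi_j$ with $(\tilde\Theta+d\mu I)\alpha=y$, since the full gradient vanishes there. Its group predictions satisfy

$$
y-p^*=\varrho\,\Gamma y,\qquad \Gamma=(2\cosh\vartheta\,I-A)^{-1},\qquad 2\cosh\vartheta=c_0/c_1+\varrho .
$$

By (13), $0<\vartheta\le\sqrt6/d$, so $(d+1)\vartheta\le3$. For $i\le j$, the inverse of this tridiagonal matrix satisfies

$$
\Gamma_{ij}=\frac{\sinh(i\vartheta)\,\sinh((d+1-j)\vartheta)}{\sinh\vartheta\,\sinh((d+1)\vartheta)}
\ge\frac{i\,(d+1-j)}{4(d+1)},
$$

where we used $\sinh x\le4x$ on $[0,3]$. For $2m<j\le3m$, it follows that

$$
|p_j^*|=\varrho\sum_{i\le m}\Gamma_{ij}\ge\frac1{16m^2}\cdot\frac{m^2}2\cdot\frac1{16}=2^{-9}.
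$$

Since $f$ is quadratic, (14) gives

$$
f(w)-f^*\ge\frac1{2d}\sum_j(p_j-p_j^*)^2\ge2^{-21}.
$$

Finally, $f^*\le f(0)=1/8$, which proves (5) in both cases. ∎

## Appendix E. Proof of Theorem 3.7

**(a)** Let $J$ and $J_s$ be the matrices with rows $\phi(\xi_i)$ and $\phi_s(\xi_i)$. Take $\delta=1/(2NT\tau)$ and $\gamma=C\log^\beta(1/\delta)$ in (4). That inequality implies that $J$ equals $[\sqrt\gamma J_s,\ \sqrt{\delta D}\,I]$ times a contraction. Hence there is a point $u=(0,u_s)$ with

$$
\|u_s\|^2\le\gamma\|w^\star\|^2,\qquad f(u)\le\delta\|w^\star\|^2/2 .
$$

By convexity and $\|\nabla F_n\|^2\le2\Lambda F_n$, each gradient step satisfies

$$
\|w^+-u\|^2\le\|w-u\|^2-\eta F_n(w)+2\eta F_n(u).
$$

Let $w_{c,j}$ be the client-side copy in slot $j$, and use the potential $\sum_{j=1}^N\|w_{c,j}\|^2+\|w_s-u_s\|^2$. Aggregation does not increase it.

Sum the step inequality over all steps, keeping the term $F_n(w)$ only at the first step of each slot. At that step, the client is independent of $w$, so $\mathbb EF_n(w)=\mathbb Ef(w)$. For a uniformly chosen slot, we obtain

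$$
\mathbb Ef(w)\le\frac{\|u_s\|^2}{\eta NT}+2\tau f(u),
$$

which proves the claim.

**(b)** Use the repeated-patch inputs of Appendix D.1, and let $e_0,e_1$ be orthonormal. Let $N'=\lfloor N/(2T)\rfloor$ clients hold $u_\pm=(\sqrt3e_0\pm e_1)/2$, with labels $\pm1$. The others hold two copies of $e_0$ with label zero.

The vector $\psi=(\phi(u_+)-\phi(u_-))/2$ is orthogonal to $\phi(e_0)$. Its squared norm is $(k(1)-k(1/2))/2>0$. So $w^\star=\psi/\|\psi\|^2$ fits all labels and has constant norm.

All FedAvg iterates are multiples of $\psi$, and only the first $N'$ clients move. Since $\eta\|\psi\|^2\le1$, they do not overshoot. Each round therefore multiplies the residual by at least $1-N'/N\ge1-1/(2T)$.

The residual is at least $1/2$ for $t\le T$. Hence $f(w^t)\ge N'/(8N)\ge1/(32T)$. ∎

## Appendix F. Proof of Theorem 3.8

Use the notation of Appendix A, and choose $T$ so that Proposition 3.3 gives error at most $\varepsilon/4$. The symbol $\Pi$ denotes quantities bounded by fixed powers of $\chi/\varepsilon$, independently of $D$ and $Z$. In particular, $\gamma$, $\eta\tau T$ and $|\alpha^*|$ are at most $\Pi$. Since $S=1$, we also have $\|z\|_1\le|z|/\sqrt\mu$ for every $z$.

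**Control of the iterates.** We use induction over steps. Suppose that all look-ahead points so far have norm at most $Z$, and that their predictions differ from (6) by at most $\zeta\le1$ in each entry.

Each update of $\alpha$ is then the ideal full-batch update plus an error with entries at most $\eta\zeta/D$. This error has $|\cdot|$-norm at most $\eta\zeta\sqrt{\gamma\Lambda+\mu}$. For full batches, (7) is deterministic. The argument of Appendix A.2 therefore gives

$$
|\alpha^{t+1}-\alpha^*|\le\Big(1-\frac1{2\gamma}\Big)|\alpha^t-\alpha^*|+\Pi\zeta. \tag{15}
$$

Within a round, it gives $|\alpha-\alpha^*|\le3|\alpha^t-\alpha^*|+\Pi\zeta$. Thus $\|\alpha\|_1\le\Pi$ throughout. Moreover,

$$
\frac{\|r\|_1}{D}\le\|\hat p(\alpha)-p^*\|_\infty+\zeta+\mu\|\alpha-\alpha^*\|_1\le\Pi .
$$

The total $\ell_1$-length of the path of $\alpha$ is therefore at most $\Pi$.

By $Z$-linearity, the accumulated weight updates differ from $\sum_i\alpha_ig_i(0)$ by at most $\Pi/Z$. The next look-ahead point has norm at most $\Pi$, and its predictions differ from (6) by at most $\Pi/Z$. For large $C$, the induction closes with $\zeta=\Pi/Z$.

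Iterating (15) and using the smoothness of the losses gives

$$
f_{\rm net}(w^T)\le f\Big(\sum_i\alpha_i^T\phi(\xi_i)\Big)+\frac\Pi Z\le f^*+\frac\varepsilon2+\frac\Pi Z .
$$

**The global infimum.** It suffices to consider points with $f_{\rm net}(w)\le1$. These have $\|w\|\le\sqrt{2/\mu}\le Z$. Convexity of each loss gives

$$
\ell_i(p)\ge\ell_i(p_i^*)-\mu D\alpha_i^*(p-p_i^*).
$$

Put $v=\sum_i\alpha_i^*g_i(0)$, so that $\|v\|^2\le\|w^*\|^2+\Pi/Z$. Then

$$
f_{\rm net}(w)\ge\frac1D\sum_i\ell_i(p_i^*)+\mu\|w^*\|^2-\mu\langle v,w\rangle+\frac\mu2\|w\|^2-\frac\Pi Z\ge f^*-\frac\Pi Z .
$$

For large $C$, the two error terms $\Pi/Z$ sum to at most $\varepsilon/2$. ∎
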